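# Computing Maps of Restrictions: Topological Separations Are Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *map* in language learning in the limit records all pairwise relations between some learning restrictions. Such maps have been obtained one relation at a time. We treat all *pattern restrictions* at once, that is, all universal statements about the conjectured languages, the data and the target. These include every restriction on the behaviourally correct maps of Doskoč and Kötzing.

For learners which may abstain from conjecturing, we give an algorithm that decides whether two such restrictions separate *topologically*, that is, for reasons independent of computability. It covers Gold-style, partially set-driven and set-driven learning. Whenever a topological separation exists, the algorithm finds an automatic class of regular languages witnessing it. It thereby computes every map of pattern restrictions for arbitrary learners, and every such map for computable learners on automatic classes. In both settings, all pattern restrictions admit strongly locking learners. We show that this normal form fails for computable behaviourally correct learners in general, already for a delayable restriction with two time variables.

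**Keywords:** Language Learning in the Limit · Behaviourally Correct Learning · Map · Topological Separation · Decidability.

## 1 Introduction

**Motivation** In the model of Gold [8], a learner reads an enumeration of a language and keeps conjecturing programs for it. It is *behaviourally correct* (**Bc**) if almost all of its outputs describe the language [5,18]. It is *explanatory* (**Ex**) if it also settles on one program. Restrictions, such as monotonicity or cautiousness, constrain the conjectures made on the way.

Kötzing and Schirneck [13] proposed to collect the relations between restrictions in an *atlas* of maps. Maps are known for explanatory learning [12,13], indexable classes [2] and informants [16]. Doskoč and Kötzing [6] completed three maps for behaviourally correct learning. Each of these works handles a fixed list of restrictions, and a further restriction calls for further proofs.

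The separations on these maps are of two kinds, a distinction formalized by Case and Kötzing [4]. *Computational* separations exploit that the learner is an algorithm. *Topological* separations defeat even non-computable learners, because finite positive data do not carry enough information. We ask whether the topological part of the atlas can be determined once and for all.

For unrestricted learning, the topological obstacle is described by tell-tale sets [1,17]. Jain, Luo and Stephan [9] used these to decide the learnability of a given automatic class. Comparing two restrictions is a different problem, since it quantifies over all classes of languages. In [4] it is solved for particular criteria. Games were applied to inclusion problems in parallel function learning by Kummer and Stephan [15]. We know of no earlier decision procedure for a general language of restrictions.

**Our Contribution** All restrictions in [6] have the same form. They quantify universally over a fixed number of times and state a set-theoretic relation between the conjectures, the data and the target. We call any restriction of this form a *pattern restriction*.

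Our main result, Theorem 6, concerns any two criteria $I,I'$, each given by a pattern restriction and one of the three modes of data presentation in [6]. The following statements are equivalent, and it is decidable whether they hold.

- For arbitrary learners, every $I$-learnable class is $I'$-learnable.
- For computable learners, every $I$-learnable automatic class is $I'$-learnable.

If they fail, we compute an automatic class which a computable learner $I$-learns and no learner whatsoever $I'$-learns.

The proof has two parts. Theorem 1 characterizes learnability under any pattern restriction by games with a bounded number of rounds, extending the tell-tale criterion. Lemma 5 shows that a computable finite list of classes contains a witness for every separation between such games. It uses the method of indiscernibles of Ramsey [19] and of Ehrenfeucht and Mostowski [7].

The characterization also bears on normal forms. Every delayable restriction admits strongly locking computable **Ex**-learners [12]. For **Bc**-learning, this is known for the individual restrictions in [6,14]. Corollary 2 gives it for all pattern restrictions in the two settings above. Theorem 8 shows that the theorem of [12] has no general analogue for computable **Bc**-learners.

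Two points delimit the main result. First, we let learners abstain, using the customary symbol "?". For Gold-style learners and the usual delayable restrictions this is immaterial (Remark 7), but it is part of our model of (partially) set-driven learning. Second, a positive answer of the algorithm does not exclude a computational separation on non-automatic classes.

**Future Work** The complexity of the decision problem remains to be determined. It would also be interesting to treat iterative learners, hypotheses with anomalies, and set-driven learners which must always conjecture.

**Structure of the Work** Section 2 fixes the setting. Section 3 gives the characterization by games and Section 4 the decision procedure. Section 5 concerns strong locking for computable learners.

## 2 Preliminaries

### 2.1 Mathematical Notation

We fix an acceptable numbering $(\varphi_e)_{e\in\mathbb N}$ of the partial computable functions and let $W_e=\mathrm{dom}(\varphi_e)$. A *language* is one of the sets $W_e$. Classes of languages are assumed non-empty.

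The *regions* of $S_1,\dots,S_n\subseteq\mathbb N$ are the $2^n$ intersections which take, for each $i$, either $S_i$ or its complement. A region is *inside* $S_i$ if it takes $S_i$. The *diagram* of these sets states, for each region inside at least one of them, whether it is empty, finite and non-empty, or infinite. A *set formula* is a Boolean combination of statements "$t\subseteq t'$" and "$t$ is finite", where the terms $t,t'$ are built from variables using $\cup,\cap,\setminus$. Its truth value depends only on the diagram of its arguments.

We identify the strings over a finite alphabet with $\mathbb N$ through the length-lexicographic order. A class $\{L_\alpha\mid\alpha\in A\}$ is *automatic* if $A$ is regular and a finite automaton reading $\alpha$ and $x$ in parallel decides whether $x\in L_\alpha$ [9]. From the automata, one can decide every first-order sentence, with parameters, about $A$, this membership relation and the order [11].

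### 2.2 Language Learning in the Limit

A *text* for $L$ is an infinite sequence $T$ over $L\cup\{\#\}$ in which every element of $L$ occurs. We write $T[i]$ for its initial segment of length $i$, and $\mathrm{content}(\sigma)$ for the set of numbers in $\sigma$.

A *learner* is a function $h$ from finite sequences to $\mathbb N\cup\{?\}$. It may be undefined on sequences which begin no text for a language to be learned. **Learners need not be computable unless we say so.** Every learner is *Gold-style* (**G**). It is *partially set-driven* (**Psd**) if $h(\sigma)$ depends only on $\mathrm{content}(\sigma)$ and $|\sigma|$, and *set-driven* (**Sd**) if it depends only on $\mathrm{content}(\sigma)$.

Given $h$ and a text $T$ for $L$, a *conjecture time* is an $i$ with $h(T[i])\neq{?}$. For such $i$ we write
$$H_i=W_{h(T[i])},\qquad D_i=\mathrm{content}(T[i]).$$
The requirement **Bc** is that almost all $i$ are conjecture times with $H_i=L$.

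A *pattern restriction* $\delta$ with $k\ge1$ time variables is given by a set formula $\Phi$. It requires
$$\Phi(H_{i_1},\dots,H_{i_k},D_{i_1},\dots,D_{i_k},L)$$
for all conjecture times $i_1\le\dots\le i_k$. Here are some examples, with $i\le j\le m$.

| Restriction | Formula |
|---|---|
| consistent | $D_i\subseteq H_i$ |
| monotone | $H_i\cap L\subseteq H_j$ |
| weakly monotone | $D_j\subseteq H_i\Rightarrow H_i\subseteq H_j$ |
| cautious | $\neg(H_j\subsetneq H_i)$ |
| non-U-shaped | $H_i=H_m=L\Rightarrow H_j=L$ |
| decisive | $H_i=H_m\Rightarrow H_j=H_i$ |
| semantically witness-based | $H_i\ne H_j\Rightarrow D_m\cap H_m\not\subseteq H_i$ |

The other restrictions of [6], constant bounds on semantic mind changes, and conjunctions of all these are pattern restrictions too.

A *pattern criterion* is $I=\mathbf{Txt}\beta\delta\mathbf{Bc}$, where $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$ and $\delta$ is a pattern restriction. A class is *$I$-learnable* if one $\beta$-learner satisfies $\delta$ and **Bc** on all texts for its members. It is *computably $I$-learnable* if a computable learner does.

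A restriction is *delayable* [12] if the following holds. Suppose that an output sequence $p$ satisfies it on $T$, that $T'$ has the same content as $T$, and that $r$ is non-decreasing and unbounded with $\mathrm{content}(T[r(n)])\subseteq\mathrm{content}(T'[n])$ for all $n$. Then $p\circ r$ satisfies it on $T'$.

### 2.3 Locking Sequences

A sequence $\sigma$ over $L\cup\{\#\}$ is a **Bc**-*locking sequence* for $h$ on $L$ if $h$ conjectures $L$ on $\sigma$ and on all its extensions over $L\cup\{\#\}$. If $h$ learns $L$, then every sequence over $L\cup\{\#\}$ extends to a **Bc**-locking sequence [3,10]. Otherwise, alternating between causing an error and presenting the next element of $L$ would give a text with infinitely many errors. The learner is *strongly* **Bc**-*locking* on a class if every text for a member begins with a **Bc**-locking sequence.

A *tell-tale* of $L\in\mathcal L$ is a finite $X\subseteq L$ such that no $L'\in\mathcal L$ satisfies $X\subseteq L'\subsetneq L$ [1].

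## 3 Games for Pattern Restrictions

A class is learnable without restriction exactly if all its members have tell-tales [1,17]. Under a restriction, the evidence required for a conjecture may also depend on other conjectures. We describe this dependence by a game.

Let $\delta$ be given by $\Phi$ with $k$ time variables, and put $\ell=k+1$. A *frame* is a sequence $(L_1,D_1),\dots,(L_\ell,D_\ell)$ with finite sets $D_1\subseteq\dots\subseteq D_\ell$ and $D_i\subseteq L_i$. Its last language plays the role of the target. We put $D_0=\emptyset$.

- The frame is *faulty* if $\Phi(L_1,\dots,L_k,D_1,\dots,D_k,L_\ell)$ fails or $L_\ell\subsetneq L_1$.
- The frame is *patient* if the following holds whenever $i=1$ or $L_i\ne L_{i-1}$. Each finite region of $L_1,\dots,L_i$ inside $L_i$ is contained in $D_i$, and each infinite one meets $D_i\setminus D_{i-1}$.

Both properties are expressible by set formulas.

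An *$\ell$-round game* is given by a set formula $\Psi$ about frames and a permutation $\pi$ of $\{1,\dots,\ell\}$. It is played on a class $\mathcal L$ by Teacher and Learner. In round $j$, Teacher names some $L_{\pi(j)}\in\mathcal L$, and Learner replies with a finite $F_{\pi(j)}\subseteq L_{\pi(j)}$. A frame *fits* the play if its languages are $L_1,\dots,L_\ell$ and $F_i\subseteq D_i$ for all $i$. Teacher wins if some fitting frame satisfies $\Psi$.

The game has finite length, so one player has a winning strategy. We regard strategies of Learner as functions of the languages named so far. Enlarging a reply never harms Learner.

The *games of* $\mathbf{Txt}\beta\delta\mathbf{Bc}$ are as follows.

- For $\beta=\mathbf G$ there is one game: $\pi$ is the identity and $\Psi$ says "faulty and patient".
- For $\beta\in\{\mathbf{Psd},\mathbf{Sd}\}$ there is one game for every $\pi$, and $\Psi$ says "faulty".

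**Theorem 1.** *Let $I$ be a pattern criterion. A class $\mathcal L$ is $I$-learnable if and only if Learner wins all games of $I$ on $\mathcal L$.*

*Proof.* We first turn winning strategies into learners, and then learners into winning strategies.

Suppose that Learner wins all games of $I$. Then each $K\in\mathcal L$ has a tell-tale. For finite $K$, take $K$. For infinite $K$, let Teacher name $K$ in the first $k$ rounds of the game with $\pi$ the identity. Let $X$ consist of the replies and one element of $K$. If $X\subseteq K'\subsetneq K$ for some $K'\in\mathcal L$, Teacher can name $K'$ last. Taking $D_1=\dots=D_k=X$ and a sufficiently large finite $D_\ell\subseteq K'$ gives a fitting frame which is faulty and patient. This is impossible, so $X$ is a tell-tale.

List $\mathcal L$ without repetition as $K_0,K_1,\dots$. Let $B_n\subseteq K_n$ be a finite set containing a tell-tale of $K_n$ and, for each $m<n$ with $K_n\not\subseteq K_m$, an element of $K_n\setminus K_m$. Then
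$$B_m\cup B_n\subseteq K_m\cap K_n\quad\Longrightarrow\quad m=n. \tag{1}$$
Indeed, for $m<n$, the inclusion $B_n\subseteq K_m$ gives $K_n\subseteq K_m$, and then $B_m\subseteq K_n$ gives $K_n=K_m$.

*From strategies to a set-driven learner.* Let $F(K_n)$ be the union of $B_n$ and all replies, in any of the games, in positions where only languages among $K_0,\dots,K_n$ have been named and $K_n$ was named last. This is a finite subset of $K_n$.

On data $D$, conjecture $K_n$ if $F(K_n)\subseteq D\subseteq K_n$, and abstain if there is no such $n$. By (1) there is at most one such $n$, so the learner converges on every text for a member of $\mathcal L$.

Any $k$ conjecture times on such a text, together with a later time of correct conjecture, give a frame. Let Teacher name its languages in non-decreasing order of their places in the list. Each reply to a language $K_n$ lies in $F(K_n)$, so the frame fits the play. Hence it is not faulty, and $\delta$ holds.

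*From a strategy to a Gold-style learner.* The learner keeps the list of languages it has announced, and the data $D^\circ$ at its latest conjecture time (initially $\emptyset$). Let the input $\sigma$ have content $D$. If $D$ is contained in the last announced language, the learner conjectures that language. Otherwise it looks for the least $n\le|\sigma|$ such that $D\subseteq K_n$ and $D$ contains

1. the set $B_n$;
2. all replies in positions where only announced languages and $K_n$ have been named, with $K_n$ last;
3. for each region $R$ inside $K_n$ of the announced languages together with $K_n$, all of $R$ if $R$ is finite, and an element of $R\setminus D^\circ$ if $R$ is infinite.

If $n$ exists, the learner announces and conjectures $K_n$. Otherwise it abstains.

Consider a text for $K_m$. No language is announced twice, since it is given up only when the data refute it. Once $B_m$ has appeared, (1) prevents the announcement of any language other than $K_m$. So there are finitely many announcements. No announced language properly contains $K_m$, because its tell-tale lies in the data.

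If $K_m$ were never announced, the learner would therefore abstain from some time on. Conditions 1–3 for $K_m$ would then stay fixed and eventually be met, causing a further announcement. Thus $K_m$ is announced, and it is kept forever.

As before, $k$ conjecture times and a later correct one give a frame. By condition 2, it fits the play in which its languages are named in order. Each region of its first $i$ languages is a union of regions of the languages announced up to that time. Hence condition 3 makes the frame patient. So it is not faulty, and $\delta$ holds.

*From a partially set-driven learner to strategies.* This case includes set-driven learners. Let $h$ $I$-learn $\mathcal L$. Fix a **Bc**-locking sequence $\sigma_K$ for each $K\in\mathcal L$, and let Learner always reply to $K$ with $\mathrm{content}(\sigma_K)$.

If $\mathrm{content}(\sigma_K)\subseteq D\subseteq K$, then $h$ conjectures $K$ on every sufficiently long sequence with content $D$. Given a fitting frame, present $D_1,\dots,D_\ell$ in turn, with enough pauses, and continue to a text for $L_\ell$. Then $h$ conjectures $L_i$ on the data $D_i$, so $\Phi$ holds. If $L_\ell\subseteq L_1$, then $h$ still conjectures $L_1$ on $D_\ell$, so $L_\ell=L_1$. The frame is not faulty.

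*From a Gold-style learner to a strategy.* Let $h$ $I$-learn $\mathcal L$. Now the locking sequences depend on the history. Learner prepares for finitely many histories, and we show that these represent all patient frames.

Divide the rounds into maximal blocks in which the same language is named. In this part, write $K_1,\dots,K_m$ for the languages of the blocks. Learner gives one reply $F_b$ throughout block $b$ and maintains a finite set $\Sigma_b$ of sequences. Start with $F_0=\emptyset$, and let $\Sigma_0$ contain just the empty sequence.

Suppose that block $b$ begins. If $F_{b-1}\not\subseteq K_b$, no frame can fit and Learner has won. Otherwise, call the regions of $K_1,\dots,K_b$ inside $K_b$ the *$b$-regions*. Let $U_b$ be the union of $F_{b-1}$ and all finite $b$-regions. For every $\sigma\in\Sigma_{b-1}$ and every chain
$$\mathrm{content}(\sigma)\subseteq G_1\subseteq\dots\subseteq G_r\subseteq U_b\qquad(0\le r\le\ell),$$
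extend $\sigma$ so that its content passes through $G_1,\dots,G_r$. Extend it further to a **Bc**-locking sequence for $K_b$ which contains $U_b$ and, from each infinite $b$-region, an element outside $U_b$. Let $\Sigma_b$ consist of the resulting sequences. The reply $F_b$ consists of their contents and $\ell$ further *spare* elements of each infinite $b$-region.

Take a patient frame fitting the play, with data $D_{b,1}\subseteq\dots\subseteq D_{b,r_b}$ in block $b$. We choose $\sigma_b\in\Sigma_b$ and chains
$$\mathrm{content}(\sigma_b)\subseteq G_{b,1}\subseteq\dots\subseteq G_{b,r_b}\subseteq K_b,$$
lying within $U_{b+1}$ if $b<m$. Here $\sigma_1$ is arbitrary, and $\sigma_{b+1}$ is the sequence made from $\sigma_b$ and its chain. On a suitable text for $K_m$, the learner $h$ then conjectures $K_b$ on the data $G_{b,j}$, for all $b$ and $j$. As in the previous case, the frame with the data $G_{b,j}$ is not faulty. It suffices to give it the same diagram as the given frame.

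Let $R$ be a non-empty region of $K_1,\dots,K_m$. If $R$ is not contained in $K_b\cap\dots\cap K_m$, the data of block $b$ avoid $R$ in both frames. Otherwise, let $R^b$ be the $b$-region containing $R$. Since the given frame fits, $F_b$ lies in all later languages, so $F_b\cap R^b\subseteq R$. We add elements of $R$ to $\mathrm{content}(\sigma_b)$ as follows.

- If $R^b$ is finite, add nothing. Both $\mathrm{content}(\sigma_b)$ and $D_{b,1}$ already contain $R$.
- If $R^b$ is infinite, add a new spare element of $R^b$ at step $j\ge2$ exactly if $D_{b,j}\setminus D_{b,j-1}$ meets $R$. At least one spare remains unused. If, moreover, $b<m$, $R^{b+1}$ is finite and $R\subseteq D_{b,r_b}$, then add at step 1 all elements of $R$ not assigned to later steps.

All added elements lie in $K_b$, and in $U_{b+1}$ if $b<m$. At each step $j\ge2$, the new data meet $R$ in one frame exactly if they do in the other. We check the same for step 1.

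If $R^b$ is infinite, the new data meet $R$ in both frames, by patience and by the choice of $\sigma_b$. If $R^b$ is finite, they meet $R$ exactly if the preceding data do not contain all of $R$. This condition agrees in the two frames:

- if $b=1$ or $R$ is disjoint from $K_{b-1}$, neither preceding data set meets $R$;
- if $R^{b-1}$ is finite, both contain $R$;
- if $R^{b-1}$ is infinite, we added all of $R$ when $R\subseteq D_{b-1,r_{b-1}}$, and left out a spare otherwise.

Finally, a region $R\subseteq K_m$ is exhausted by the data of both frames if it is finite, and has an infinite remainder in both otherwise. So the diagrams agree, and the given frame is not faulty. □

**Corollary 2.** *Let $\delta,\delta'$ be pattern restrictions and $\beta\in\{\mathbf G,\mathbf{Psd},\mathbf{Sd}\}$. The following holds for arbitrary learners.*

1. *Every $\mathbf{Txt}\beta\delta\mathbf{Bc}$-learnable class has such a learner which is strongly $\mathbf{Bc}$-locking and consistent, uses one index per language, and gives up a language only when the data refute it.*
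2. *Partially set-driven and set-driven learners are equally powerful under $\delta$.*
3. *A class which is $\beta$-learnable under $\delta$ and under $\delta'$ is $\beta$-learnable under their conjunction.*

*Proof.* The learners constructed above have the properties in (1), and **Psd** and **Sd** have the same games. For (3), add dummy variables so that both restrictions have the same $k$, and take the union of the replies of the winning strategies. □

The order of the data can matter even to non-computable learners.

**Example 3.** Let $\delta$ require $H_i\subseteq H_j\Rightarrow H_j\setminus H_i\subseteq L$ for $i\le j$. Take a copy $N$ of $\mathbb N$ and further elements $b,c_0,c_1,\dots$. Consider the class of the languages
$$A_n=N\setminus\{n\},\qquad B=N\cup\{b\},\qquad C_n=A_n\cup\{b,c_n\}.$$
A Gold-style learner conjectures $A_n$ for the least missing $n$ while the data lie in $N$. After seeing $b$, it abstains until every $n$ with $A_n$ conjectured has appeared, and then conjectures $B$. Once it sees some $c_n$, it conjectures $C_n$. This satisfies $\delta$ and **Bc**.

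In the set-driven games, Teacher may name $L_2=B$ first. He then picks $n\notin F_2$ and names $L_1=A_n$ and $L_3=C_n$. The frame with $D_i=F_1\cup\dots\cup F_i$ fits and is faulty. So no partially set-driven learner learns the class under $\delta$.

## 4 Computing the Maps

On automatic classes, the tell-tale condition is first-order and hence decidable [9]. We first extend this observation to our games. The main step is then to show that finitely many automatic classes suffice to compare two criteria.

**Lemma 4.** *Given a pattern criterion $I$ and an automatic class $\mathcal L$, one can decide whether $\mathcal L$ is $I$-learnable. If it is, one can compute a total computable $I$-learner with the properties in Corollary 2(1).*

*Proof.* Since larger replies do no harm, we may restrict Learner to replies $F_i=L_i\cap[0,t_i]$. Every move is then a single string.

Choosing a fitting frame amounts to giving each element an entry time in $\{1,\dots,\ell,\infty\}$, finite for only finitely many elements. The permitted times depend only on the element's region of $L_1,\dots,L_\ell,F_1,\dots,F_\ell$. The diagram of the frame depends only on which times are used in each region, and on which regions are infinite.

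Hence the winner of a play is computable from the following information about each region: whether it is infinite, and its size counted up to $\ell+1$. This information is first-order definable, since infinite means unbounded. So the winning positions are first-order definable and therefore decidable. By Theorem 1, learnability is decidable.

If Learner wins, winning replies can be found by search. Equality and inclusion of members of $\mathcal L$ are decidable, as is finiteness of regions, and finite regions can be computed. Thus the list $(K_n)$, the sets $B_n$ and the Gold-style learner of Theorem 1 are computable.

For the set-driven learner, add to $F(K_n)$ the first $n$ elements of $K_n$, or all of them if there are fewer. Then $F(K_n)\subseteq D\subseteq K_n$ implies $n\le|D|$ or $K_n=D$. Whether $D\in\mathcal L$ is decidable, so this learner is computable too. □

**Lemma 5.** *From $\ell\ge2$ one can compute a finite list $\mathfrak A_\ell$ of automatic classes with the following property. If Teacher wins an $\ell$-round game $\Gamma$ on a class $\mathcal L$, then there is $\mathcal C\in\mathfrak A_\ell$ such that*

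1. *Teacher wins $\Gamma$ on $\mathcal C$, and*
2. *every $\ell$-round game won by Teacher on $\mathcal C$ is won by Teacher on $\mathcal L$.*

*Proof.* We arrange the moves of Teacher in a tree, and then discard languages and elements until the rest is homogeneous. Discarding elements also deprives Learner of possible replies. To obtain (2), we therefore retain witnesses for the limits of the languages as well.

Fix a winning strategy of Teacher for $\Gamma$ on $\mathcal L$. For an increasing tuple $v=(t_1,\dots,t_j)$, let Learner reply in each round $i\le j$ with the part of the named language lying in $[0,t_i]$. If $j<\ell$, let $M_v$ be the language which Teacher names next. If $j=\ell$, fix a fitting frame $\mathrm{Fr}_v$ witnessing his win.

*Step 1: Limits.* Let $x\in\mathbb N$, let $u$ be an increasing tuple, and let $r\ge1$ with $|u|+r<\ell$. Colour the increasing $r$-tuples $s$ above $u$ by whether $x\in M_{us}$. There are countably many such colourings.

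Apply Ramsey's theorem to them in turn, obtaining a decreasing sequence of infinite homogeneous sets. Choose an increasing sequence with one element from each, and let $J_0$ be its range. Every colouring is constant on the tuples from $J_0$ with sufficiently large first entry. Let $M_{u,r}$ be the set of those $x$ for which this constant says $x\in M_{us}$, and put $M_{u,0}=M_u$.

The following holds for every infinite $J\subseteq J_0$.

> $(*)$ Every sequence of languages $M_v$ with $v$ from $J$ has a subsequence converging pointwise to some $M_{u,r}$ with $u$ from $J$.

Indeed, on a suitable subsequence the tuples have the same length, share an initial part $u$, and all their remaining entries tend to infinity.

*Step 2: Witnesses.* The *witnesses* for $J\subseteq J_0$ are the following numbers, where all parameters come from $J$:

- (W1) the least element of each region of any $\ell$ sets $M_{u,r}$;
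- (W2) for each $t\in J$, the least element above $t$ of each such region;
- (W3) the least element of each region of the $2\ell$ sets in a frame $\mathrm{Fr}_v$.

A witness which does not exist is taken to be $0$.

Each witness has at most $\ell^2$ parameters. List the distinct ones as an increasing tuple $s$. The witness is then $f(s)$, where the symbol $f$ specifies the kind of witness, the region, the numbers $r$, and which entries of $s$ serve as which parameters. The finite set of these symbols is computable from $\ell$.

*Step 3: Homogeneity.* By finitely many further applications of Ramsey's theorem, there is an infinite $J\subseteq J_0$ on which the statements
$$f(s)\in M_v\qquad\text{and}\qquad f(s)=f'(s')$$
depend only on the symbols, the lengths of the tuples, and the order and equalities among their entries. Let $E$ be the set of witnesses for $J$, and put
$$\mathcal C=\{M_v\cap E\mid v\text{ is from }J,\ |v|<\ell\}.$$

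The truth values above form one of finitely many tables, which can be listed from $\ell$. Any such table defines a class as follows. The elements are the pairs $(f,s)$, with $s$ an increasing tuple over $\mathbb N$, which the table does not declare equal to a lexicographically smaller pair. The indices are the increasing tuples of length below $\ell$. Membership is given by the table.

Write the entries of a tuple in unary on parallel tracks. Finite automata can then compare entries, and automatic relations are effectively closed under first-order definitions [11]. So this class is automatic, effectively in the table.

Let $\mathfrak A_\ell$ list the classes of all tables. Identifying $J$ with $\mathbb N$, and each witness with its least name, shows that $\mathcal C$ is a member of $\mathfrak A_\ell$ up to a renaming of elements. Renaming does not affect the games.

*Step 4: Proof of (1).* On $\mathcal C$, Teacher maintains a tuple $v$ from $J$, initially empty, and names $M_v\cap E$. After a reply $F$, he appends to $v$ an element of $J$ above $F$ and above all earlier entries.

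At the end, intersect all sets of $\mathrm{Fr}_v$ with $E$. The resulting frame fits the play. By (W3) non-empty regions stay non-empty, and by (W2) infinite regions stay infinite. The diagram is unchanged, so Teacher wins.

*Step 5: Proof of (2).* We claim that each $x\in\mathbb N$ has a finite set $N_x\subseteq E$ with this property: for any $\ell$ languages $M_v$ with tuples from $J$, some element of $N_x$ lies in the same region as $x$. For $x\in E$ we take $N_x=\{x\}$.

Suppose that the claim fails for $x$. Then for each $n$ there is an $\ell$-tuple of such languages for which the region of $x$ avoids $E\cap[0,n]$. By $(*)$, a subsequence converges componentwise to a tuple of sets $M_{u,r}$. By (W1), the region of $x$ for this limit tuple contains some $y\in E$. Far enough along the subsequence, $x$ and $y$ have the same memberships as in the limit, and $y\le n$. This is a contradiction.

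Now let Teacher have a winning strategy for some $\ell$-round game on $\mathcal C$. On $\mathcal L$, he names $L_i=M_v$ when that strategy names $M_v\cap E$. He passes a reply $F_i$ on to the strategy as
$$F_i'=L_i\cap\bigcup_{x\in F_i}N_x.$$
At the end there is a frame $(L_i\cap E,D_i')_{i\le\ell}$ which satisfies the winning formula and has $F_i'\subseteq D_i'$.

Define $\rho\colon\mathbb N\to E$, mapping each region of $L_1,\dots,L_\ell$ into itself, by the first applicable rule.

- If $x\in E$, let $\rho(x)=x$.
- If $x\in F_1\cup\dots\cup F_\ell$, choose $\rho(x)\in N_x$.
- If the region of $x$ is infinite, choose $\rho(x)\notin D_\ell'$, using (W2).
- Otherwise choose any element of $E$ in the region, using (W1).

Put $D_i=\rho^{-1}(D_i')$. These sets are finite, because each of their elements lies in $D_\ell'$, in a reply, or in a finite region. They form a chain, and $D_i\subseteq\rho^{-1}(L_i\cap E)=L_i$. If $x\in F_i$, then $\rho(x)\in N_x\cap L_i\subseteq D_i'$. So $(L_i,D_i)_{i\le\ell}$ is a frame fitting the play on $\mathcal L$.

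Its regions are the preimages under the surjection $\rho$ of the corresponding regions in $E$, so the same regions are empty. By (W2), a region of $L_1,\dots,L_\ell$ is infinite exactly if its intersection with $E$ is. As the data sets are finite, the same regions of the two frames are infinite. The diagrams agree, and Teacher wins on $\mathcal L$. □

We now obtain the main result.

**Theorem 6.** *Let $I,I'$ be pattern criteria whose restrictions have at most $k$ time variables. The following are equivalent.*

1. *Some class is $I$-learnable and not $I'$-learnable.*
2. *Some class is computably $I$-learnable and not $I'$-learnable by any learner.*
3. *Some automatic class is computably $I$-learnable and not computably $I'$-learnable.*
4. *Some class in $\mathfrak A_{k+1}$ is $I$-learnable and not $I'$-learnable.*

*There is an algorithm which, given $I$ and $I'$, decides whether these statements hold. If they do, it outputs an automatic class and a computable learner witnessing (2).*

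*Proof.* Adding dummy variables, we assume that both restrictions have exactly $k$ time variables.

Let $\mathcal L$ witness (1). By Theorem 1, Learner wins all games of $I$ on $\mathcal L$, and Teacher wins some game $\Gamma$ of $I'$. Take $\mathcal C$ from Lemma 5. Teacher wins $\Gamma$ on $\mathcal C$, so $\mathcal C$ is not $I'$-learnable. He wins no game of $I$ on $\mathcal C$, since he would then win it on $\mathcal L$. By determinacy and Theorem 1, $\mathcal C$ is $I$-learnable. This proves (4).

By Lemma 4, learnability and computable learnability coincide on automatic classes. Hence (4) implies (2) and (3), and (3) implies (1). Clearly (2) implies (1).

Finally, $\mathfrak A_{k+1}$ is a computable finite list. Lemma 4 decides (4) for each of its members and supplies the learner. □

**Remark 7.** (a) Theorem 6 extends to explanatory criteria, even if their restrictions also contain atoms $h(T[i])=h(T[j])$. This covers conservative, strongly non-U-shaped and strongly decisive learning.

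To see this, replace these atoms by $H_i=H_j$, and replace **Ex** by **Bc**. The learners we construct use one index per language, so they satisfy the original criterion. Conversely, in the proof of Theorem 1, use locking sequences after which the index is fixed [3]. Suppose that a frame realized there has $L_i=L_j$ with $i<j$. Then $D_j\subseteq L_i$, so the learner is still locked and the two indices agree. Thus syntactic and semantic equality coincide on these frames.

(b) The Gold-style learner of Theorem 1 can be made never to abstain. Let it start with $\emptyset$, and repeat its previous output whenever it would abstain or has seen no datum. Every later conjecture is non-empty, and contains the data on which it is first made, which refute all earlier conjectures. So this change preserves every restriction of [6] other than consistency, as well as decisiveness and all conjunctions of these.

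## 5 Strong Locking for Computable Learners

By Corollary 2 and Lemma 4, there is no topological obstacle to strong locking. For computable **Ex**-learners and delayable restrictions there is no obstacle at all [12]. The same holds for computable **Bc**-learners under each restriction studied in [6]. We show that this does not extend to all delayable pattern restrictions.

Let **Bet** require, for all conjecture times $i\le j$,
$$\bigl(H_i\not\subseteq L\ \wedge\ H_i\cap L\not\subseteq D_j\bigr)\ \Rightarrow\ \bigl(H_j=H_i\ \vee\ H_j=L\bigr).$$
In words, a conjecture with a false element may be replaced only by the target, as long as one of its true predictions has not yet appeared. More data can only falsify the premise, so **Bet** is delayable.

**Theorem 8.** *There is a class which a total computable learner $\mathbf{TxtGBetBc}$-learns without abstaining, but which no computable strongly $\mathbf{Bc}$-locking learner $\mathbf{TxtGBetBc}$-learns.*

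*Proof.* For each $e$ we build a class $\mathcal L_e$ of non-empty subsets of $N_e=\{\langle e,x\rangle\mid x\in\mathbb N\}$ which defeats $\varphi_e$. The required class is $\bigcup_e\mathcal L_e$. At each stage we force $\varphi_e$ to make predictions on two branches. We continue along one and falsify the prediction on the other.

*Construction.* Uniformly in $e$, we define finite sets $C_0\subseteq C_1\subseteq\cdots$ and enumerate sets $X_{s,c}$, which our own learner will conjecture.

Enumerate $N_e$ into $X_{-1,0}$ while searching for a sequence $\sigma_0$ over $N_e\cup\{\#\}$ and distinct
$$z_0,z_0'\in(N_e\cap W_{\varphi_e(\sigma_0)})\setminus\mathrm{content}(\sigma_0).$$
If the search never ends, let $\mathcal L_e=\{N_e\}$. Otherwise stop this enumeration. Choose a finite non-empty $C_0\subseteq N_e\setminus\{z_0,z_0'\}$ containing $\mathrm{content}(\sigma_0)$ and all enumerated elements other than $z_0,z_0'$. Go to stage 0.

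At the start of stage $s$, write $P_s=W_{\varphi_e(\sigma_s)}$. We maintain
$$\mathrm{content}(\sigma_s)\subseteq C_s,\qquad z_s,z_s'\in P_s\setminus C_s,$$
and the part of $X_{s-1,0}$ enumerated so far lies in $C_s\cup\{z_s,z_s'\}$. For $c\in\{0,1\}$, choose unused elements $a_c,u_c,u_c'$ of $N_e$, all distinct, and put
$$A_{s,c}=C_s\cup\{a_c\},\qquad Q_{s,c}=A_{s,c}\cup\{z_s,u_c,u_c'\}.$$

1. Enumerate $A_{s,c}$ into $X_{s,c}$ for both $c$. Search for extensions $\tau_0,\tau_1$ of $\sigma_s$ with $\mathrm{content}(\tau_c)=A_{s,c}$ and $a_c\in W_{\varphi_e(\tau_c)}$. If the search never ends, let $\mathcal L_e=\{A_{s,0},A_{s,1}\}$.
2. Enumerate $Q_{s,c}$ into $X_{s,c}$ for both $c$, and wait for the first of the following events. If neither occurs, let $\mathcal L_e=\{Q_{s,0},Q_{s,1}\}$.
   - *Exit:* $a_0$ or $a_1$ appears in $P_s$. Put $C_{s+1}=C_s\cup\{z_s'\}$ and $\mathcal L_e=\{C_{s+1},\,C_{s+1}\cup\{z_s\}\}$. The construction ends.
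   - *Completion:* $u_c$ and $u_c'$ appear in $W_{\varphi_e(\tau_c)}$ for both $c$. Put
   $$\sigma_{s+1}=\tau_0,\qquad(z_{s+1},z_{s+1}')=(u_0,u_0'),\qquad C_{s+1}=C_s\cup\{a_0,a_1,z_s,z_s'\}.$$
   Enumerate $C_{s+1}$ into every $X_{r,0}$ with $r<s$, and go to stage $s+1$.

Let $C$ be the union of all $C_s$ that become defined. It is recursively enumerable uniformly in $e$. If all stages are completed, let $\mathcal L_e=\{C\}$. In every case, $C$ is contained in all members of $\mathcal L_e$.

*The learner $\varphi_e$ fails.* If the initial search or some step 1 never ends, then $\varphi_e$ does not learn $\mathcal L_e$.

Suppose that step 2 of stage $s$ never ends. For some $c$, the conjecture on $\tau_c$ differs from $Q_{s,c}$. It also differs from $P_s$, since it contains $a_c$. For the target $Q_{s,c}$, the set $P_s$ has the false element $z_s'$ and the true element $z_s\notin\mathrm{content}(\tau_c)$. So **Bet** is violated.

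Suppose that stage $s$ exits. To learn $C_{s+1}$, the learner must conjecture it on an extension of $\sigma_s$ with content $C_{s+1}$. For the target $C_{s+1}\cup\{z_s\}$, the set $P_s$ has a false element $a_c$ and the true, unseen element $z_s$. Again **Bet** is violated.

Suppose that all stages are completed. Then $\bigcup_s\sigma_s$ is a text for $C$. At each stage $s$, the sequence $\tau_1$ extends $\sigma_s$ within $C$, and the conjecture on it contains $u_1\notin C$. So no initial segment of this text is a **Bc**-locking sequence.

*A successful learner.* Our learner conjectures $\emptyset$ until the first datum reveals $e$. It then enters state $(-1,0)$. In state $(s,c)$ it conjectures $X_{s,c}$. There is also a final state, in which it conjectures $D\cup C$ on data $D$.

On an input of length $t$ with content $D$, it simulates $t$ steps of the construction. Using the sets defined by then, it makes one of the following transitions if possible:

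- from $(s-1,0)$ to $(s,c)$, if $A_{s,c}\subseteq D\subseteq Q_{s,c}$;
- from $(s-1,0)$ or $(s,1)$ to the final state, if $C_{s+1}\subseteq D$.

This learner is total and computable. Fix a text for $L\in\mathcal L_e$. The conjectures $\emptyset$ and $D\cup C$ are subsets of $L$, so they never satisfy the premise of **Bet**. We check the states $(s-1,0)$ and $(s,1)$ according to the outcome of stage $s$.

- *Stage $s$ is completed.* Then $X_{s-1,0}\subseteq C\subseteq L$. Also $X_{s,1}\cap L\subseteq C_{s+1}$, and state $(s,1)$ is left only once $C_{s+1}\subseteq D$. Neither conjecture causes a violation. Both states are eventually left, since $C_{s+1}\subseteq L$.
- *Stage $s$ never ends.* Then $L=X_{s,c}$ for some $c$. If the learner reaches $(s-1,0)$, its only possible transition is to $(s,c)$. It eventually makes this transition, and is correct from then on.
- *Stage $s$ exits.* Since $a_0,a_1\notin L$, no state $(s,c)$ is entered. If the learner reaches $(s-1,0)$, it eventually moves to the final state, with $C_{s+1}\subseteq D$. At that point either $L=C_{s+1}\subseteq D$, or $X_{s-1,0}\subseteq C_{s+1}\cup\{z_s\}=L$. There is no violation.

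Thus **Bet** holds. If the initial search never ends, the learner is correct from the first datum on. If there is a last stage, then $L$ is finite, and the learner ends either in a correct state $(s,c)$ or in the final state, where eventually $D\cup C=L$. If all stages are completed, then all $X_{s,0}$ and all conjectures of the final state equal $C$. At most one state $(s,1)$ is visited, and it is eventually left. In every case **Bc** holds. □
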